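# Self-organized criticality and dragon kings in fully connected networks of stochastic neurons with dynamic gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic neuronal gains were proposed by Brochini *et al.* as a local mechanism that drives a neuronal network to criticality. We analyse the finite stochastic network rigorously, without a mean-field closure. The network has $N$ fully connected neurons, a linear saturating firing function and no membrane memory, and it is restarted by one spike after each silent step. We allow any supercritical resting gain, any depression fraction in $(0,1]$, and any recovery time $\tau$ above an explicit constant. If $\log N\ll\tau\ll N$, the stationary avalanche distribution converges to the critical law with size exponent $3/2$. If $\tau\ll\log N$, avalanches see the bare resting gain and are fully supercritical. If $\tau$ is at least of order $N$, their mean size stays bounded. For $\tau=N^a$ with $0<a<1$ and $a\ne1/2$, we determine the tails of size and duration, up to factors $N^{o(1)}$, at every polynomial scale other than that of the cutoff. The $3/2$ law extends to sizes $N^{\min(a,\,2-2a)}$, hence at best to $N^{2/3}$. For $a<2/3$ it is followed by dragon kings, which obey a second power law. For $a<1/2$, a fraction $N^{o(1)}/\tau$ of the avalanches outlasts any given power of $N$.

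> *Machines take me by surprise with great frequency.* Alan Turing (1950) [1].

## Introduction

Since the observation of neuronal avalanches [2], a central question about the critical brain hypothesis has been how a network can reach its critical point by local rules. Levina, Herrmann and Geisel proposed depressing synapses [3]. Brochini *et al.* [4] proposed instead that each neuron loses part of its gain when it fires, and recovers it over a time $\tau$. Their simulations showed power laws with a bump at large sizes. Their mean-field calculation placed the average gain a distance of order $1/\tau$ above the critical value, a state they named self-organized supercriticality (SOSC). They left open the range of parameters in which the mechanism works, and the origin of a finite-size exponent $2/3$.

Later work has been numerical or at the mean-field level. Costa *et al.* [5] found oscillations and very large avalanches, called dragon kings, for a simplified gain dynamics. Kinouchi *et al.* [6] traced them to a barely stable focus of the mean-field map, with frequency of order $\tau^{-1/2}$ and damping of order $1/\tau$. The model has no conservation law. For such systems Bonachela, Muñoz and collaborators [7, 8] argued that critical finite-size scaling requires a recovery rate tuned with $N$, and predicted a cutoff $N^{2/3}$ at the tuned point. See [9, 10] for reviews. The closest rigorous result known to us concerns a different system, the mean-field forest fire of Ráth and Tóth [11], which is critical for a whole range of lightning rates.

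The mean-field fixed point does not settle the question. Avalanches start at silent times, which can be exponentially rare, and the gain at those times need not be close to its time average.

In this work, we first show that the network self-organizes to criticality when $\log N\ll\tau\ll N$, and fails to do so on both sides of this range. Second, we compute the finite-size exponents when $\tau$ is a power of $N$. They change at $\tau=N^{2/3}$, in agreement with [7], and again at $\tau=N^{1/2}$. The second transition comes from an approximate conservation law, which keeps avalanche durations critical over many oscillation periods.

## The Model

We consider the network of [4] with uniform synapses $W/N$, leakage parameter $\mu=0$, no external input, zero threshold and firing function $\Phi(V)=\min(1,\Gamma V)$. Rescaling the gains, we take $W=1$, so the critical gain is $1$.

Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$, and let $Z_t=\sum_iX_i[t]$. The gains $\Gamma_i[t]\in[0,A]$ evolve as
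$$\Gamma_i[t+1]=\Gamma_i[t]+\frac{A-\Gamma_i[t]}{\tau}-u\,\Gamma_i[t]X_i[t].\tag{1}$$
If $Z_t>0$, the neurons fire independently at time $t+1$ with probabilities
$$p_i[t]=(1-X_i[t])\min\{1,\;\Gamma_i[t+1]Z_t/N\}.\tag{2}$$
If $Z_t=0$, the time $t$ is *silent*, and one uniformly chosen neuron fires at time $t+1$, as in [5]. The average gain is denoted by $\Gamma[t]$.

Throughout, $A>1$ and $0<u\le1$ are fixed, $N\to\infty$, and $\tau=\tau(N)\ge8A^2/u$. The last condition ensures that silent times occur.

This is a Feller chain on a compact space, so it has a stationary law. Let $P$ be any stationary version, indexed by $t\in\mathbb Z$, with filtration $\mathcal F_t$. All our bounds are uniform in this choice. Put
$$\nu=P(Z_0=0),\qquad P^0=P(\,\cdot\mid Z_0=0).$$
Lemma 1 shows that $\nu>0$. Under $P^0$, let $D+1$ be the next silent time. The avalanche has duration $D$ and size $S=Z_1+\dots+Z_D$, and we write
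$$C_S(s)=P^0(S\ge s),\qquad C_D(d)=P^0(D\ge d).$$
The shift to the next silent time preserves $P^0$, so successive avalanches have the same law.

For comparison, a Galton–Watson tree with Poisson($\lambda$) offspring has size $s$ with the Borel probability
$$\beta_\lambda(s)=e^{-\lambda s}(\lambda s)^{s-1}/s!.$$
For $\lambda=1$, the tails of its size and duration are $C_S^*(s)\sim\sqrt{2/(\pi s)}$ and $C_D^*(d)\sim2/d$.

## Results

### Three regimes of the recovery time

Call a sequence $\delta=\delta(N)$ *admissible* if
$$\delta\to0,\qquad\frac{\delta N}{\tau}\to\infty,\qquad\frac{\delta^2\tau}{\log N\,\log(1/\delta)}\to\infty.\tag{3}$$
Such sequences exist exactly when $\log N\ll\tau\ll N$.

**Theorem 1.** *For the network (1)–(2), with $A>1$, $0<u\le1$ and $\tau\ge8A^2/u$, the following hold.*

*(a) If $\tau/\log N\to0$, then $\Gamma[0]\to A$ in $P^0$-probability, and $P^0(S=s)\to\beta_A(s)$ for every $s$.*

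*(b) If $\tau/\log N\to\infty$ and $\tau/N\to0$, then $\Gamma[0]\to1$ in $P^0$-probability, and for every admissible $\delta$,*
$$\sup_s|C_S(s)-C_S^*(s)|+\sup_d|C_D(d)-C_D^*(d)|=O(\delta).$$

*(c) If $\liminf\tau/N>0$, then $E^0S$ stays bounded.*

### Finite-size scaling

**Theorem 2.** *For the same network, let $\tau=N^{a+o(1)}$ with $0<a<1$. Let $s=N^{\alpha+o(1)}$ and $d=N^{\xi+o(1)}$ be positive integers, with $\alpha,\xi\ge0$ fixed.*

*(a) If $a<1/2$, then for all $\alpha$ and $\xi$,*
$$C_S(s)=N^{o(1)}\left(\frac1{\sqrt s}+\frac1{\sqrt\tau+\tau s/N}+\frac1\tau\right),\tag{4}$$
$$C_D(d)=N^{o(1)}\left(\frac1d+\frac1\tau\right).\tag{5}$$

*(b) If $a\ge1/2$, then (4) holds for $\alpha<2(1-a)$, and (5) holds for $\xi<1-a$.*

*(c) If $a>1/2$, then $C_S(s)$ decays faster than every power of $N$ for $\alpha>2(1-a)$, and so does $C_D(d)$ for $\xi>1-a$.*

The table shows the successive regimes of $C_S(s)$, omitting factors $N^{o(1)}$.

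| | $s^{-1/2}$ | plateau $\tau^{-1/2}$ | $N/(\tau s)$ | larger sizes |
|---|---|---|---|---|
| $0<a<\frac12$ | up to $\tau$ | up to $N/\sqrt\tau$ | up to $N$ | plateau $1/\tau$ |
| $\frac12<a<\frac23$ | up to $\tau$ | up to $N/\sqrt\tau$ | up to $(N/\tau)^2$ | cutoff |
| $\frac23\le a<1$ | up to $(N/\tau)^2$ | absent | absent | cutoff |

The rest of this section proves the two theorems.

### Branching estimates

Positive constants $c,C$ depend only on $A$ and $u$, and may change from line to line. Time intervals consist of integers. Put
$$\varepsilon=1/\tau,\quad n=N/\tau,\quad b=A-1,\quad g_t=\Gamma[t]-1,\quad L_t=\sum_i\Gamma_i[t]X_i[t].$$
Averaging (1) gives
$$g_{t+1}-g_t=\varepsilon(b-g_t)-uL_t/N\le A\varepsilon.\tag{6}$$
Define the branching ratio by $r_t=\sum_ip_i[t]/Z_t$ if $Z_t>0$, and $r_t=1+g_{t+1}$ otherwise. Call $t$ *dilute* if $Z_t\le N/(4A)$, in which case all $p_i[t]\le1/4$. Then
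$$r_t\le1+g_{t+1}\le A,\qquad r_t\ge1+g_{t+1}-AZ_t/N\quad\text{at dilute times}.\tag{7}$$

For $\mathcal F_k$-measurable weights $|a_i[k]|\le1$, let
$$M_t=\sum_{t_0\le k<t}\mathbf 1\{Z_k>0\}\sum_ia_i[k]\,\big(X_i[k+1]-p_i[k]\big).$$
For $|\theta|\le1$, the process $\exp(\theta M_t-A\theta^2\sum_{t_0\le k<t}Z_k)$ is a supermartingale. Hence, for $0<\theta\le1$ and outside an event of conditional probability at most $2e^{-\Lambda}$ given $\mathcal F_{t_0}$,
$$|M_t|\le A\theta\sum_{t_0\le k<t}Z_k+\Lambda/\theta\qquad\text{for all }t>t_0.\tag{8}$$
With all weights equal to $1$, this implies
$$Z_t\le Z_{t_0}+\sum_{t_0\le k<t}(g_{k+1}+A\theta)Z_k+\#\{\text{silent }k\in[t_0,t)\}+\Lambda/\theta.\tag{9}$$

If $Y$ is a sum of independent Bernoulli variables with parameters at most $1/4$, and $m=EY\ge1/2$, then
$$E(m-Y)_+^2\ge cm.\tag{10}$$
Indeed, its variance is at least $3m/4$ and its fourth central moment is at most $5m^2$. Hölder's inequality gives $2E(m-Y)_+=E|Y-m|\ge c\sqrt m$.

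The next three lemmas are proved in the Methods section. Their conditional statements hold from every state of the network.

**Lemma 1.**

*(i) $E[L_{t+1}\mid\mathcal F_t]\ge r_t^2Z_t$.*

*(ii) If $g_t\ge-1/2$, then $P(L_t+L_{t+1}<cZ_t\mid\mathcal F_t)\le e^{-cZ_t}$.*

*(iii) $P(1\le Z_0\le z)\le e^{2Az}\nu$ for $z\le N/(2A)$.*

*(iv) $EZ_0\le An/u+2\nu$, and $\nu\ge ce^{-Cn}$.*

The second lemma adapts the classical survival bounds for branching processes in varying environments [12, 13] to an environment that depends on the process.

**Lemma 2.** *Let $\sigma$ be a stopping time with $Z_\sigma=z\ge1$, and let $\zeta$ be the next silent time. For $\sigma\le t\le\zeta$, put*
$$w_t=\prod_{\sigma\le k<t}r_k^{-1},\qquad Q_t=\sum_{\sigma<k\le t}w_k.$$
*Given $\mathcal F_\sigma$, and for $v>0$:*

*(i) the probability that $\zeta<\infty$ and $Q_\zeta<v$ is at most $e^{-z/v}$;*

*(ii) the probability that some $t<\zeta$ has $Q_t\ge v$, with all times in $[\sigma,t)$ dilute, is at most $1-e^{-Cz/v}$.*

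The logarithms in the third lemma are those familiar from branching processes restarted at zero [14].

**Lemma 3.** *Let $h\ge2$, and let $I$ be an interval of $T$ times. Condition on the history up to its first time.*

*(i) The probability that every $k\in I$ is dilute with $r_k\ge1-1/h$, while $\sum_IZ_k<cTh/\log h$, is at most $2e^{-cT/(h\log h)}$.*

*(ii) Let $I'$ be $I$ without its last $\lceil3h\log N\rceil$ times. The probability that $r_k\ge1+1/h$ on $I$ and $\sum_{I'}Z_k\ge y$ is at most $e^{1-y/(8h^2)}$.*

*(iii) If $T\ge8h\log N$, the probability that every $k\in I$ is dilute with $r_k\ge1+1/h$ is at most $Ce^{-cT/(h\log h)}$.*

Finally, we use the theorem of Barbour and Hall [15] in the following form. A sum of independent Bernoulli($p_i$) variables is within total variation distance $\max_ip_i$ of the Poisson law with the same mean.

### Slow and fast recovery

*Proof of Theorem 1(c).* By Kac's formula and Lemma 1(iv), $E^0S\le EZ_0/\nu\le2+Cne^{Cn}$, and $n$ is bounded. ∎

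For fast recovery, we show that activity dies out so slowly that the gains recover completely before it ends.

*Proof of Theorem 1(a).* Let $Y=\sum_iX_i$ be a sum of independent Bernoulli($p_i$) variables with mean $m$. Then
$$(k+1)P(Y=k+1)=\sum_ip_iP(Y-X_i=k)\ge\sum_ip_iP(Y=k,\,X_i=0)\ge(m-k)P(Y=k).$$
Put $B=2+2e^{4A+1}$. If $m\ge Bj$, iteration gives $P(Y\le j)\le2e^{-(4A+1)j}P(Y=2j)$. Together with Lemma 1(iii), this yields
$$P(Z_{t+1}\le j,\ r_tZ_t\ge Bj)\le2e^{-j}\nu\qquad(1\le j\le\sqrt N).$$
Fix an integer $K$, and put $I=[-K\lceil\tau\rceil,0)$ and $J=\lceil\log N\rceil$. Sum over $j\ge J$ and $t\in I$. With $P^0$-probability tending to one,
$$Z_{t+1}\le\sqrt N\ \Longrightarrow\ r_tZ_t\le B\max(Z_{t+1},J)\qquad(t\in I).\tag{11}$$

A jump from $Z_{t-1}\le\sqrt N$ to $Z_t>N/2$ has probability at most $(A\sqrt N)^k/k!\le e^{-cN\log N}$, where $k=\lceil N/2\rceil$. Since $\nu\ge ce^{-CN}$, we may exclude such jumps for $t\in I$. The refractory period gives $Z_{t-1}+Z_t\le N$, so $Z_t\le N-\sqrt N$ on $I$.

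Suppose that some time in $I$ has $Z>\sqrt N$, and let $t_0$ be the last one. Neurons that do not fire at $t_0$ have gain at least $\varepsilon$ at time $t_0+1$. Hence
$$r_{t_0}Z_{t_0}\ge\varepsilon Z_{t_0}(N-Z_{t_0})/N\ge\varepsilon\sqrt N/2.$$
By (11), $\max(Z_{t_0+1},J)\ge N^{1/2-o(1)}$.

On the other hand, whenever $Z_t\le\sqrt N$,
$$\Gamma[t+1]\ge(1-\varepsilon)\Gamma[t]+A\varepsilon-A/\sqrt N.\tag{12}$$
With (7), this gives $r_t\ge c\min\{1,(t-t_0)/\tau\}$ for $t_0<t<0$. Iterate (11) backwards from $Z_0=0$, using $\tau^k/k!\le e^\tau$. The result is $\max(Z_{t_0+1},J)\le Je^{CK\tau}=N^{o(1)}$, a contradiction.

Thus (12) holds throughout $I$, and $\Gamma[0]\ge A(1-e^{-K})-o(1)$. As $K$ is arbitrary, $\Gamma[0]\to A$. While the avalanche has a bounded number of spikes, $r_t\to A$ and $\max_ip_i[t]\to0$. Poisson approximation over finitely many steps gives the limit $\beta_A$. ∎

### Self-organization of the gain

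Call an event *negligible* if its $P$-probability is $O(N^{-p})\,\nu$ for every $p$. A union of polynomially many time shifts of such an event has $P^0$-probability $O(N^{-p})$ for every $p$, however small $\nu$ is.

**Proposition 4.** *If $\delta$ is admissible, the event $\{|g_0|>\delta\text{ or }Z_0>\delta^2N\}$ is negligible. Moreover,*
$$\nu\ge c\,\delta\,e^{-C\delta n}.\tag{13}$$

*Proof.* By (3), we have $\varepsilon\ll\delta^2$, $\delta^2N\gg n\log N$ and $\delta n\to\infty$. So events of probability $e^{-c\delta^2N}$ are negligible, by Lemma 1(iv).

*Step 1: low activity is comparable to silence.* We claim that, for some constant $K_1$,
$$E\big[e^{-K_1\delta Z_0};\ g_0\le2\delta,\ Z_0\le\delta N\big]\le C\nu/\delta.\tag{14}$$
Suppose $g_0\le2\delta$ and $1\le Z_0=z\le\delta N$, and put $m=\lceil1/\delta\rceil$. By (6), $g\le3\delta$ on $[0,m]$, so survival to time $m$ implies $Q_m\ge c/\delta$. By Lemma 2(ii), the probability that all times in $[0,m]$ are dilute and none is silent is at most $1-e^{-K_1\delta z}$.

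Apply (9) with $\theta=\delta$ and $\Lambda=c'\delta N$, where $c'$ is small. By Gronwall's inequality, all these times are dilute except with probability $2e^{-c'\delta N}\le\frac12e^{-K_1\delta z}$. So $[1,m]$ contains a silent time with conditional probability at least $\frac12e^{-K_1\delta z}$. The unconditional probability is at most $m\nu$, which proves (14).

*Step 2: the gain does not linger above $\delta$.* Let $\gamma<1$ be a small constant and $T=\lfloor\gamma\delta\tau/(5A)\rfloor$. Then $\delta T\gg\log N\log(1/\delta)$. We show that
$$\mathcal E=\{\delta\le g_k\le(1+\gamma)\delta\ \text{ for }0\le k\le4T+1\}$$
is negligible. On $\mathcal E$, equation (6) gives $L_k\le2\gamma\delta N/u$ for $k\le4T$. For small $\gamma$, Lemma 1(ii) then gives $Z_k\le\delta N/(2A)$ for $k<4T$, outside a negligible event. By (7), it suffices to treat
$$\mathcal E'=\{g_k\le2\delta,\ Z_k\le\delta N,\ r_k\ge1+\delta/2\ \text{ for }0\le k<4T\}.$$

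Let $R_k=\sum_{k\le j<2T}Z_j$. Apply Lemma 3(ii) on $[k,4T)$ with $h=2/\delta$, and then (14):
$$P\Big(\mathcal E',\ R_k\ge\frac{32}\delta(K_1Z_k+T)\Big)\le Ce^{-\delta T}\nu/\delta.$$
Discard these negligible events for all $k<2T$. Since $R_{k+1}=R_k-Z_k$, we obtain
$$R_{k+1}-\frac{32T}\delta\le\Big(1-\frac\delta{32K_1}\Big)\Big(R_k-\frac{32T}\delta\Big).$$
As $R_0\le2TN$, it follows that $R_T\le33T/\delta$. So some $k\in[T,2T)$ has $Z_k\le33/\delta$.

For each $k$, (14) bounds $P(g_k\le2\delta,\ Z_k\le33/\delta)$ by $C\nu/\delta$. Given $\mathcal F_k$, the conditions of $\mathcal E'$ on $[k,4T)$ have probability at most $Ce^{-c\delta T/\log(1/\delta)}$, by Lemma 3(iii). Hence $\mathcal E$ is negligible.

*Step 3: upper bound on the gain.* Start from any state, and let $T'=\lfloor\gamma'\delta\tau\rfloor$ with $\gamma'$ a small constant. By Lemmas 3(iii) and 1(ii), the following holds on $[0,N^2]$ with probability at least $1/2$. As long as $g>\delta$, every $T'$ consecutive times include a $k$ with $Z_k>\delta N/(2A)$ and $L_k+L_{k+1}\ge c\delta N$.

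For small $\gamma'$, (6) then lowers $g$ by at least $c\delta$ in every block of $T'+1$ steps. This cannot continue for $N^2$ steps. Therefore, from every state, $g$ stays above $\delta$ for $t$ steps with probability at most $2^{1-t/N^2}$.

If $g_0>2\delta$, consider the last earlier time at which $g\le\delta$. By (6), a shift of $\mathcal E$ occurs immediately after it, and then $g$ stays above $\delta$ until time $0$. The Markov property gives $P(g_0>2\delta)\le CN^2P(\mathcal E)$. Since $\delta/2$ is also admissible, $\{g_0>\delta\}$ is negligible.

Lemma 1(iv) now gives $P(g_0\le2\delta,\ Z_0\le Cn)\ge1/3$, and (14) implies (13). In particular, events of probability $2e^{-\delta^3N}$ are negligible, for every admissible $\delta$.

*Step 4: upper bound on the activity.* Choose an admissible $\delta'=o(\delta)$, and put $z=\delta^2N$. Outside a negligible event, the following hold on $[-N^2,0]$:

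- $g_k\le\delta'$;
- $L_k+L_{k+1}\ge cZ_k$ whenever $Z_k\ge z/2$ and $g_k\ge-1/2$;
- inequality (9), for every $t_0$, with $\theta=\delta'/(2A)$ and $\Lambda=\delta'^3N$, so that $\Lambda/\theta=o(z)$.

If $Z_k\ge z/2$ and $g_{k+2}\ge-2\delta'$, then (6) gives first $g_k\ge-1/2$, and then $g_k\ge g_{k+2}+cZ_k/N$.

Suppose $Z_k>z/2$ on an interval $(t_0,t)$. Let $k_*$ be the last $k\in[t_0,t)$ with $g_{k+1}>-\delta'$, or $t_0$ if there is none. Backward induction along each parity class gives
$$\sum_{t_0<k<k_*}Z_k\le C\delta'N,\qquad g_{k+1}+A\theta\le-\delta'/2\quad(k_*<k<t).\tag{15}$$

If $Z>z/2$ on all of $[-N^2,0]$, take $t_0=-N^2$ and $t=0$. Then $k_*-t_0\le CN$, and (9) gives $Z_0\le CN-c\delta'zN^2<0$, which is impossible. So, if $Z_0>z$, there are $t_0<t$ with $Z_{t_0}\le z/2$, $Z_t>z$, and $z/2<Z_k\le z$ in between. Now (9) and (15) give
$$Z_t\le z/2+2\delta'(C\delta'N+2z)+o(z)<z,$$
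a contradiction.

*Step 5: lower bound on the gain.* Outside a negligible event, $g\le\delta'$ and $Z\le\delta'^2N$ on $[-N^2,0]$, and (9) holds there with $\theta=\delta/(4A)$ and $\Lambda=\delta'^3N$.

Suppose $g_0<-\delta$. Let $t_0$ be the last time in this interval with $g\ge-\delta/2$, or $-N^2$ if there is none. Since $Z_0\ge0$, (9) gives $\sum_{t_0\le k<0}Z_k\le4|t_0|/\delta+o(\delta N)$. Using (6), $L_k\le AZ_k$ and $\delta n\to\infty$, we get
$$g_0-g_{t_0}\ge b\varepsilon|t_0|/4-o(\delta).$$
This is impossible both when $g_{t_0}\ge-\delta/2$ and when $t_0=-N^2$. ∎

*Proof of Theorem 1(b).* By Proposition 4 and (7), we have $|g_0|\le\delta$ and $|r_k-1|\le2\delta$ on $[0,N]$, outside an event of $P^0$-probability $o(\delta)$.

Put $s_*=\lceil\delta^{-2}\rceil$. Until the avalanche has $s_*$ spikes, couple each generation with a Poisson variable of the same conditional mean. The total error is at most $As_*/N=o(\delta)$. Up to that time, the generation sizes can thus be placed between those of two Poisson Galton–Watson processes, with means $1-2\delta$ and $1+2\delta$. So, for $s\le s_*$ and $d\le\infty$, the probability of $\{S<s,\ D<d\}$ lies between its values for these two processes, up to $o(\delta)$.

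For $\lambda=1\pm2\delta$, a tree with $k\le s_*$ vertices has likelihood ratio
$$\lambda^{k-1}e^{-(\lambda-1)k}=1+O(\delta+\delta^2k)$$
with respect to the critical law. Moreover $\sum_{k\le s_*}\beta_1(k)(\delta+\delta^2k)=O(\delta)$. Hence $P^0(S<s,\ D<d)$ equals its critical value up to $O(\delta)$. In particular $C_S(s_*)=O(\delta)$, and both uniform bounds follow. ∎

### An approximate conservation law

From now on $\tau=N^{a+o(1)}$, and we take the admissible sequence $\delta=(\sqrt\varepsilon+1/n)\log^2N$. We work under $P^0$ in a window $[0,N^K]$, with $K$ fixed and as large as needed. We write $O^*(y)$ for a quantity bounded by $N^{o(1)}y$ uniformly in the window. *With overwhelming probability* (w.o.p.) means with probability $1-O(N^{-p})$ for every $p$. Unless stated otherwise, (8) and (9) are used with $\Lambda=\log^2N$.

Assume in this subsection that $a\le2/3$. By Proposition 4, w.o.p. $g_t=O^*(\sqrt\varepsilon)$ and $Z_t=O^*(n)$. Let $m_j=N^{-1}\sum_i\Gamma_i[t]^j$, and define
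$$q_t=\frac{m_2}{m_1},\qquad x_t=\frac{uq_tZ_t}N,\qquad H_t=\frac\tau b\Big[(1+g_t)\log(1+g_t)-g_t+x_t\Big(1-\frac{g_t}2\Big)\Big].$$
Since $m_1\le q_t\le A$, the energy $H_t$ is comparable to $\tau g_t^2+Z_t/n$. In particular $0\le H_t=O^*(1)$.

To leading order, $H_t-\log Z_t$ is a first integral of the Volterra–Toda type, familiar from laser equations [16]. Here we must also control the discrete time step, the noise and the changing distribution of the gains.

**Lemma 5.** *Let $a\le2/3$ and $\omega=\varepsilon^{3/2}+N^{-1/2}$. W.o.p., throughout the window,*
$$g_{t+1}-g_t=b\varepsilon-x_t+o(\varepsilon).\tag{16}$$
*Moreover, on every interval $[t_0,t)$ of length $\ell$ without silent times,*
$$\sum_{t_0\le k<t}\log r_k=H_t-H_{t_0}+\frac1b\sum_{t_0\le k<t}\big(g_k^2+\kappa_k\tau x_k^2\big)+O(\varepsilon\ell)+O^*\big(\omega\ell+\sqrt{\ell/n}\big)+o(1),\tag{17}$$
*where $0\le\kappa_k\le C$.*

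*Proof.* For $j=1,2$, the weights $a_i=\Gamma_i[t]^j-m_{j+1}/m_1$ are bounded and $\mathcal F_{t-1}$-measurable, and $\sum_ia_i\Gamma_i[t]=0$. By (2), $\sum_ia_ip_i[t-1]=O(Z_{t-1}^2/N)$. Apply (8) over one step with $\theta=n^{-1/2}$:
$$\frac1N\sum_i\Gamma_i[t]^jX_i[t]=\frac{m_{j+1}}{m_1}\frac{Z_t}N+O^*(\sqrt\varepsilon\,\omega).\tag{18}$$
This also holds, trivially, when $Z_t\le1$. The error is $o(\varepsilon)$, because $\sqrt\varepsilon\,\omega=\varepsilon(\varepsilon+n^{-1/2})$.

Drop the index $t$, and use primes for time $t+1$. From (6) and (18),
$$g'-g=\varepsilon(b-g)-x+O^*(\sqrt\varepsilon\,\omega),\tag{19}$$
which gives (16).

Now let $Z>0$. Since $\Gamma_i'=(1-uX_i)\Gamma_i+O(\varepsilon)$, equation (18) also gives
$$r=1+g'-\frac{1-u}u\,x+O(\varepsilon),\qquad\frac{q'}q=1-\frac{uZ}{Nm_1}\Big[(2-u)\frac{m_3}{m_2}-\frac{m_2}{m_1}\Big]+O(\varepsilon).$$
The bracket is nonnegative, because $m_2^2\le m_1m_3$. Therefore
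$$E[x'\mid\mathcal F_t]=xrq'/q=x\,\big(1+g'-\kappa x+O(\varepsilon)\big),\qquad0\le\kappa\le C.$$

Put $y=(g+g')/2-g^2/2$. The increment of $(1+g)\log(1+g)-g$ is $(g'-g)y+O^*(\varepsilon^{5/2})$. The conditional mean increment of $x(1-g/2)$ is $xy-\kappa x^2+O(\varepsilon x)$. Add these and use (19). The terms $xy$ cancel, leaving
$$E[H'-H\mid\mathcal F_t]=y-\frac{gy+\kappa\tau x^2}b+O(x)+O^*(\omega).$$
Here $gy=g^2+O^*(\varepsilon^{3/2})$ and $y=\log r+O(\varepsilon+x)$.

Sum over the interval, noting that $\sum x_k=O(\varepsilon\ell)+o(1)$ by (16). The martingale part of $H'-H$ is $Z'-rZ$ times an $\mathcal F_t$-measurable coefficient of size $O(1/n)$. By (8) with $\theta=(\ell n)^{-1/2}$, its sum is $O^*(\sqrt{\ell/n})$. ∎

We record two consequences. By (16), on any interval of length $\ell$,
$$cn\ell-O^*(n\sqrt\tau)\le\sum Z_k\le Cn\ell+O^*(n\sqrt\tau).\tag{20}$$
By (17), for any fixed $\eta>0$, the weights of Lemma 2 satisfy
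$$w_t=e^{H_\sigma-H_t+o(1)}\qquad\text{for }t\le\zeta,\quad t-\sigma\le N^{-\eta}\min(\tau,n).\tag{21}$$
Thus the supercritical and subcritical phases of an avalanche cancel over times that can far exceed $\sqrt\tau$.

**Lemma 6.** *Let $a<2/3$, let $\eta>0$ be small, and put $T=\lceil\sqrt\tau N^\eta\rceil$ and $z_*=\sqrt\tau N^{-\eta}$. There is a constant $C_1$ such that, w.o.p., every interval of length $T$ in the window contains at least $c\sqrt\tau$ times with $H\le C_1$, and one of these times has $Z\ge z_*$.*

*Proof.* By (7) and Lemma 3(iii), $g$ cannot stay above $\sqrt\varepsilon$ for $\lfloor T/3\rfloor$ consecutive times. It cannot stay below $-\sqrt\varepsilon$ that long either. Otherwise (9), with $\theta=\sqrt\varepsilon/(2A)$, would bound the number of spikes in that period by $O^*(n\sqrt\tau)+2T\sqrt\tau=o(nT)$, contrary to (20).

We claim that the interval contains a subinterval $J$ of length $\lfloor\sqrt\tau/(2A)\rfloor$ on which $|g|\le2\sqrt\varepsilon$. Some time in the first third has $g\le\sqrt\varepsilon$. If $g$ later exceeds $2\sqrt\varepsilon$, its upward crossing supplies $J$, by (6). If not, and $g<-2\sqrt\varepsilon$ somewhere in the middle third, its return to $-\sqrt\varepsilon$ supplies $J$. In the remaining case, take $J$ in the middle third.

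By (16), the average of $Z$ over $J$ is $O(n)$. So three quarters of the times in $J$ have $Z\le Cn$, and hence $H\le C_1$.

Apply Lemma 3(i) to the second half of $J$ with $h=\sqrt\tau N^{-\eta/2}$. It shows that $Z$ reaches $z_*$ there. Start from a time in the first half with $Z\le Cn$, and take the first time from then on with $Z\ge z_*$. This time still has $Z\le Cn$, because $z_*=o(n)$ and $Z_{k+1}\le2AZ_k+1+\log^2N$ by (9). ∎

### Avalanche durations

Theorem 1(b) gives (5) for $\xi<\min(a/2,1-a)$, and (4) for $\alpha<\min(a,2-2a)$. This proves Theorem 2(b) when $a\ge2/3$.

#### The case with $a<2/3$ and $\xi<\min(a,1-a)$

By monotonicity of $C_D$, we may assume $\xi>a/2$. Fix a small $\eta>0$, and take $T$ and $z_*$ from Lemma 6.

For the upper bound, use Lemma 2 with $\sigma=1$. On $\{D\ge d\}$, Lemma 6 and (21) give w.o.p. at least $cdN^{-\eta}$ times $t\le d$ with $w_t\ge c$. So $Q_d\ge cdN^{-\eta}$, and Lemma 2(ii) gives $C_D(d)\le CN^\eta/d$.

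For the lower bound, let $\sigma_*$ be the first positive time with $H\le C_1$ and $Z\ge z_*$. W.o.p. $\sigma_*\le T$. If the avalanche running at $\sigma_*$ ends within $d$ further steps, then w.o.p. $Q_\zeta<Cd$, by (21). By Lemma 2(i), it survives these steps with probability at least $cz_*/d$. It is one of the first $T$ avalanches, and these all have the same law. Therefore
$$T\,C_D(d)\ge cz_*/d,\qquad\text{so}\qquad C_D(d)\ge cN^{-2\eta}/d.\tag{22}$$
Letting $\eta\to0$ proves (5) in this range.

#### Ceaseless activity: the case with $a<1/2$ and $\xi\ge a$

The upper bound $C_D(d)\le N^{o(1)}/\tau$ follows by monotonicity. For the lower bound we use the positive terms in (17).

Since $a<1/2$, both $\omega$ and $1/n$ are smaller than $\varepsilon$ by a power of $N$. So (17) gives, for a constant $C_2$,
$$\sum_{t_0\le k<t}\log r_k\ge-H_{t_0}+\frac1b\sum_{t_0\le k<t}g_k^2-C_2\varepsilon\ell-C.\tag{23}$$
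Put $K_2=b(C_2+1)$. Call a time *central* if $H\le C_3$ and $Z\ge c_3n$. We claim that constants $B,c_3,C_3$ can be chosen so that, w.o.p., every interval $I$ of length $\lceil B\sqrt\tau\rceil$ on which $g^2$ averages less than $K_2\varepsilon$ contains a central time.

If the increments of $g$ on $I$ were all at least $b\varepsilon/2$, or all at most $-b\varepsilon/2$, then $g^2$ would average at least $cB^2\varepsilon$. This is excluded for large $B$. By (16), $I$ therefore contains a time with $Z\ge cn$ and a time with $Z\le Cn$.

Also $\sum_I|r_k-1|\le C$, by (7) and the Cauchy–Schwarz inequality. For $t_0<t$ in $I$, (8) with $\theta=(n|I|)^{-1/2}$ gives
$$Z_t-Z_{t_0}=\sum_{t_0\le k<t}(r_k-1)Z_k+o(n).$$
Gronwall's inequality, applied forwards and backwards, yields $\max_IZ\le C\min_IZ+o(n)$. So $Z$ is comparable to $n$ throughout $I$, and any time with $g^2\le K_2\varepsilon$ is central. This proves the claim.

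Now let $\sigma$ be a time with $Z_\sigma\ge1$ and $H_\sigma\le\max(C_1,C_3)$. Until the next central or silent time, the claim and (23) give $w_t\le Ce^{-\varepsilon(t-\sigma)}$. Hence, w.o.p., if the avalanche ends in the window before another central time, then $Q_\zeta<C\tau$. By Lemma 2(i), this last event has conditional probability at most $e^{-Z_\sigma/(C\tau)}$.

If $\sigma$ is central, the bound is $e^{-cn/\tau}$, where $n/\tau=N^{1-2a+o(1)}$. Take a union bound over the window, and consider the last central time of an avalanche. It follows that, w.o.p., no avalanche containing a central time ends within the window.

Taking $\sigma=\sigma_*$, the avalanche running at $\sigma_*$ therefore survives to the end of the window with probability at least $cz_*/\tau$. Counting avalanches as in (22) gives $C_D(d)\ge cN^{-2\eta}/\tau$. This completes the proof of (5) in all the stated cases.

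### Avalanche sizes

It remains to prove (4) for $a<2/3$ and $\alpha\ge a$. If $\alpha>1-a/2$, then $s$ exceeds $n\sqrt\tau$ by a power of $N$. By (20), for every $p$,
$$P^0(D\ge Cs/n)-O(N^{-p})\le C_S(s)\le P^0(D\ge cs/n)+O(N^{-p}).$$
In the stated ranges, (5) now gives $C_S(s)=N^{o(1)}(n/s+1/\tau)$, which is (4).

If $a\le\alpha\le1-a/2$, Theorem 1(b) gives $C_S(s)\le N^{o(1)}/\sqrt\tau$. The matching lower bound follows by monotonicity from the previous case, letting its exponent decrease to $1-a/2$. This is allowed because $1-a/2<2-2a$. Parts (a) and (b) of Theorem 2 are proved.

### The cutoff

#### The case with $1/2<a\le2/3$

Put $\bar Z=\delta^2N=O^*(n)$. For $y\ge0$ we have $\sqrt y\le1+(y-1)/2-(1-y)_+^2/8$. By (10), whenever $1\le Z_k\le\bar Z$ and $r_k\ge1/2$,
$$E\Big[\sqrt{Z_{k+1}/(r_kZ_k)}\;\Big|\;\mathcal F_k\Big]\le e^{-c/\bar Z}.$$
Take $\sigma=1$ and $d=\lceil nN^\eta\rceil$. The expectation of $\sqrt{w_{d+1}Z_{d+1}}$, restricted to the event that these conditions hold on $[1,d]$, is at most $e^{-cd/\bar Z}\le\exp(-N^{\eta-o(1)})$.

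Since $a>1/2$, both $\varepsilon n$ and $\omega n$ are polynomially small. So on $\{D>d\}$, equation (17) gives w.o.p. $w_{d+1}\ge\exp(-N^{\eta'})$ for some $\eta'<\eta$. By Markov's inequality, w.o.p. $D\le d$, and then $S\le d\bar Z=O^*(n^2N^\eta)$.

#### The case with $a>2/3$

Here $\delta=O^*(1/n)$. Let $h=nN^\eta$, with $\eta$ so small that $h^2\le\tau N^{-\eta}$ and $\delta^2h\to0$. We show that $P(g_0>-1/h)=O(N^{-p})$ for every $p$.

Suppose $g_0>-1/h$. Let $-\ell$ be the last time in $[-N^2,0]$ with $g\le-2/h$, or put $\ell=N^2$ if there is none. By (6), $\ell\ge\tau/(Ah)$. By Proposition 4 and (7), we may assume that $Z\le\delta^2N$ on $[-\ell,0]$ and $r_k\ge1-3/h$ on $[-\ell,0)$. Lemma 3(i), with a union bound over $\ell$, gives w.o.p.
$$Y=\sum_{-\ell\le k<0}Z_k\ge c\ell h/\log h\gg n\ell.$$
Lemma 1(i) and (8), with $\theta$ a small constant, give $\sum_{-\ell<k\le0}L_k\ge Y/2-C\log^2N$. By (6), $g_1-g_{1-\ell}\le-\varepsilon\ell$.

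This is impossible if $\ell=N^2$. It is also impossible if $g_{-\ell}\le-2/h$, because then $g_{1-\ell}\le-2/h+A\varepsilon$, while $g_1\ge-1/h-A\delta^2$.

Next, (13) with the admissible sequence $\sqrt{\log N}/n$ gives $\nu\ge1/N$. So $\{g_0>-1/h\}$ is negligible, and under $P^0$, w.o.p., $g\le-1/h$ throughout the window. A first moment bound gives
$$P^0(D>d)\le(1-1/h)^d+O(N^{-p}),$$
so w.o.p. $D=O^*(h)$. Finally, (9) over the whole avalanche, with $\theta=1/(2Ah)$, gives $S=O^*(h^2)$.

In both cases $\eta$ is arbitrarily small. This proves Theorem 2(c). ∎

## Discussion

**Self-organized criticality:** Dynamic gains make this network critical without any tuning of $A>1$ or $u\in(0,1]$. It was suggested in [4, 5] that exact criticality needs $\tau$ to grow as a power of $N$. Theorem 1 shows that any growth faster than $\log N$ suffices, provided $\tau=o(N)$.

**The order of limits:** At fixed $\tau\ge8A^2/u$, as $N\to\infty$, avalanches see the gain $A$, rather than the mean-field value $1+O(1/\tau)$. Taking $N\to\infty$ first and $\tau\to\infty$ afterwards therefore does not produce critical avalanches. For recovery times of hundreds of steps, the condition $\log N\gg\tau$ lies far beyond biological sizes, and Theorem 2 is the more relevant result.

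**The exponent $2/3$:** The ratio $C_S/C_S^*$ tends to one at sizes $N^\alpha$ with $\alpha<\min(a,2-2a)$, and fails to do so just above that exponent. So $2/3$ is the largest attainable exponent for the range of the critical law. It is attained only when $N/\tau=N^{1/3+o(1)}$, the loading scale predicted in [7]. For every $a\in(2/3,1)$ there is still a $3/2$ law with a diverging cutoff, but the cutoff exponent $2-2a$ depends on $a$.

**Dragon kings and supercriticality:** For $a<2/3$, dragon kings make up a fraction about $\tau^{-1/2}$ of the avalanches. Their sizes start near $N/\sqrt\tau$ and have a tail $1/s$ over a polynomial range. The exponent of the duration tail shows no corresponding anomaly. The distance $1/\tau$ of the SOSC calculation appears for $a<1/2$, as the height of the last plateau.

**Directions for future research:** We have not treated $\tau$ of order $\log N$, or sizes beyond $N$ when $a=1/2$. Theorem 2 gives exponents but not scaling functions. Networks with $\mu>0$, inhibition or spatial structure remain open, as does the subsampling conjecture of [4].

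## Methods

**Proof of Lemma 1:** Parts (i) and (ii) are trivial if $Z_t=0$, so let $Z_t>0$.

(i) Since $p_i\le\Gamma_i[t+1]Z_t/N$, the Cauchy–Schwarz inequality gives
$$\sum_i\Gamma_i[t+1]p_i\ge\frac N{Z_t}\sum_ip_i^2\ge r_t^2Z_t.$$

(ii) If $L_t\ge N/4$, there is nothing to prove. Otherwise the neurons that do not fire at time $t$ have total gain at least $N/4$, both at $t$ and at $t+1$. For them $p_i\ge\Gamma_i[t+1]Z_t/(AN)$, so $E[L_{t+1}\mid\mathcal F_t]\ge Z_t/(16A)$. Apply Chernoff's bound.

(iii) If $1\le Z_0\le z$, then all $p_i\le1/2$. So time $1$ is silent with probability at least $e^{-2\sum p_i}\ge e^{-2Az}$.

(iv) Stationarity gives $E[r_0Z_0]=EZ_0-\nu$ and, by (6), $uEL_0\le An$. By (i) and $r^2\ge2r-1$, we have $EL_0\ge EZ_0-2\nu$, which is the first bound. Put $z=2An/u+4$. Since $\tau\ge8A^2/u$, we have $z\le N/(2A)$ for $N\ge16A$. Markov's inequality and (iii) give $1/2\le P(Z_0\le z)\le(1+e^{2Az})\nu$. ∎

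**Proof of Lemma 2:** Let $Y$ be a sum of independent Bernoulli variables with mean $m$. For $x\in(0,\infty]$,
$$Ee^{-xY}\le\exp\Big(-\frac m{1/x+1}\Big),\tag{24}$$
because $1-e^{-x}\ge x/(1+x)$. We use the conventions $\infty\cdot0=0$ and $1/0=\infty$.

If all the parameters are at most $1/4$, concavity of the logarithm gives $Ee^{-xY}\ge e^{-m\psi(x)}$, where $\psi(x)=-4\log(1-(1-e^{-x})/4)$. The function $1/\psi(x)-1/x$ is positive by Jensen's inequality. It has positive limits at $0$ and $\infty$, so it is bounded below by some $c_0>0$. Thus
$$Ee^{-xY}\ge\exp\Big(-\frac m{1/x+c_0}\Big).\tag{25}$$

Both $w_{t+1}$ and $Q_{t+1}$ are $\mathcal F_t$-measurable, and $r_tw_{t+1}=w_t$. By (24), the process
$$\mathbf 1\{Q_t<v\}\exp\Big(-\frac{w_tZ_t}{v-Q_t}\Big),$$
stopped at $\zeta$, is a supermartingale. It starts at $e^{-z/v}$ and ends at $1$ on the event in (i).

By (25), the process
$$\exp\Big(-\frac{w_t}{c_0(v-Q_t)_+}\,Z_t\Big)$$
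is a submartingale when stopped at the first time that is silent, is not dilute, or has $Q_t\ge v$. It takes values in $[0,1]$, starts at $e^{-z/(c_0v)}$, and ends at $0$ on the event in (ii). Optional stopping proves both claims. ∎

**Proof of Lemma 3:** (i) Let $F(z)=\int_0^z(1-y/h)_+\log(1+y)\,dy$. Then
$$0\le F\le Ch\log h,\qquad0\le F'\le C\log h,\qquad F''(y)\ge\frac1{1+y}-\frac{C\log h}h\quad\text{a.e.}$$
Let $k$ be dilute with $Z_k\ge1$ and $r_k\ge1-1/h$. Taylor expansion about $r_kZ_k$, together with (10), gives
$$E[F(Z_{k+1})\mid\mathcal F_k]-F(Z_k)\ge c-\frac{C\log h}h\,Z_k.$$
This also holds when $Z_k=0$, since $F(1)\ge c$.

Stop when the hypothesis first fails or the accumulated number of spikes first exceeds $h^2$. By optional stopping, the expected time to stop is at most $Ch\log h$. So a block of $\lceil C'h\log h\rceil$ times contains either a failure of the hypothesis or more than $h^2$ spikes, with conditional probability at least $1/2$. Divide $I$ into such blocks and apply the binomial tail bound. If $I$ is shorter than one block, the claim is trivial for small $c$.

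(ii) Write $I=[t_0,t_2)$ and $I'=[t_0,t_1)$. For $0<\theta\le1/(4h)$ and $r_k\ge1+1/h$, (24) gives
$$E[e^{-\theta Z_{k+1}}\mid\mathcal F_k]\le e^{-(1+1/(2h))\theta Z_k}.$$
This is trivially true when $Z_k=0$. Put $\theta_k=\min\{1/(4h),\,(1+1/(2h))^{t_2-k}/N\}$, which equals $1/(4h)$ for $k\le t_1$. Then
$$\mathbf 1\{r_k\ge1+1/h\text{ on }[t_0,t)\}\,\exp\Big(-\theta_tZ_t+\frac1{8h^2}\sum_{t_0\le k<\min(t,t_1)}Z_k\Big)$$
is a supermartingale on $[t_0,t_2]$, with initial value at most $1$. Since $\theta_{t_2}Z_{t_2}\le1$, Markov's inequality gives the claim.

(iii) Here $|I'|\ge T/2$. Apply (i) on $I'$, and (ii) with $y=c|I'|h/\log h$. ∎
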